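# The convergence time of the EM algorithm with respect to the overlap in Gaussian mixtures with many components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma and Xu showed that the EM algorithm becomes asymptotically superlinear when the overlap of a fixed number of components vanishes. We determine how slow it can be when the overlap is small but finite and the number $K$ of components is large. We consider Gaussian mixtures with unequal covariance matrices whose eigenvalues lie in $[1/\kappa,1]$ for a fixed $\kappa\ge2$. The weights are at least $1/(2K)$, the means lie in a ball of polylogarithmic radius, and any two components have overlap at most $\omega$. Let $T$ be the worst-case convergence time near the true parameter, over all dimensions. We prove that $\log T=K^{\Theta(1/\log(1/\omega))}$ for $K^{-1/\log\log K}\le\omega\le\kappa^{-\sqrt{\log K}}$. If the dimension and the squared radius are at most $\log K$, then overlap $K^{-a}$ gives $T=K^{\kappa^{\Theta(1/a)}}$ for every sufficiently small $a>0$. The same laws govern the sample size needed to recover the components, up to a factor polynomial in the dimension.

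*Keywords:* EM algorithm; Asymptotic convergence rate; Overlap; Gaussian mixtures; Fisher information; Sample complexity

## 1. Introduction

The EM algorithm [6] converges linearly, at a rate given by the largest fraction of missing information. For mixtures, it has long been observed that this fraction is small when the components overlap little [13,17]. Ma, Xu and Jordan [9] proved this for Gaussian mixtures, and Ma and Xu [8] extended it to a class of exponential families. Their rate is $o(e^{1/2-\varepsilon})$ as an overlap measure $e$ tends to zero, with the number $K$ of components fixed. Ma and Xu proposed their result as a basis for studying finite overlap.

At finite overlap, the number of components matters. Many components can overlap little in pairs and still imitate one another collectively. Later analyses exclude this by making the pairwise overlap smaller than a large power of $1/K$, so that the interactions can simply be summed. This has been done for spherical components [7,15] and for a common covariance matrix [3].

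Less is known about what happens when the interactions cannot be summed. For identity covariances, Regev and Vijayaraghavan [14] showed that separation $o(\sqrt{\log K})$ can force superpolynomially many samples, and Qiao et al. [12] treated low dimensions. For unequal covariances, the general identifiability bounds [10,11] either treat $K$ as a constant or deteriorate at least exponentially with it. The density of a well-conditioned mixture can be learned in quasi-polynomial time [5], but this does not say how well the components are determined.

In the current paper, we give matching upper and lower bounds for unequal covariances. Suppose that the covariance eigenvalues lie in $[1/\kappa,1]$ and that the pairwise overlap is at most $\omega$. The governing quantity is

$$\nu=\frac{\log(1/\omega)}{\log\kappa}.\tag{1}$$

Up to a constant, $\nu$ is the least number of directions in which two components with the same mean must differ. For fixed $\kappa$, nondegenerate weights and means of polylogarithmic size, we show that the worst-case local convergence time is $\exp(K^{\Theta(1/\nu)})$ when $K^{-1/\log\log K}\le\omega\le\kappa^{-\sqrt{\log K}}$. The upper bound, which is the main work, does not depend on the dimension. It requires no separation of the means.

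Several ideas come from earlier work. Fourier tests for individual components are used in [12]. Isolating one term from all terms that are not much lighter is in the spirit of partial identification [16]. The coin-tossing step in Lemma 2 is a standard device in prediction with expert advice [4]. Our lower bound uses a dimension count of the kind applied to means in [1,12,14].

Section 2 defines the convergence time. Section 3 states and proves the main theorem. Section 4 treats the sample size, and Section 5 concludes.

## 2. The EM algorithm for Gaussian mixtures

### 2.1. The mixture model

Let $p_\theta$ be the Gaussian density on $R^n$ with parameter $\theta=(m,\Sigma)$. We study

$$P(x|\Phi)=\sum_{i=1}^K\alpha_i\,p_{\theta_i}(x),\qquad \alpha_i>0,\quad\sum_i\alpha_i=1,$$

where all weights, means and covariance matrices are unknown.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We put $\|\theta\|^2=\|m\|^2+\|\Sigma\|_F^2$, write $\Pi_U$ for the orthogonal projection on a subspace $U$, and let $\ell=\log K$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Throughout, $K$ is larger than an absolute constant.

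### 2.2. The EM algorithm and its asymptotic convergence time

Take a tangent vector $(\dot\alpha_i,\dot m_i,\dot\Sigma_i)_i$ with $\sum_i\dot\alpha_i=0$, and let $\dot P$ be the corresponding derivative of $P$. The observed and complete information forms are

$$I_o=\int\frac{\dot P^2}{P},\qquad I_c=\sum_i\Big[\frac{\dot\alpha_i^2}{\alpha_i}+\alpha_i\Big(\dot m_i^T\Sigma_i^{-1}\dot m_i+\tfrac12\operatorname{tr}\big((\Sigma_i^{-1}\dot\Sigma_i)^2\big)\Big)\Big].\tag{2}$$

In the large-sample limit, the Jacobian of the EM map at the true parameter is $I-I_c^{-1}I_o$ [6,13]. Its largest eigenvalue $r(\Phi)$ is the asymptotic convergence rate. We study the *convergence time*

$$T(\Phi)=\frac1{1-r(\Phi)}=\max\frac{I_c}{I_o},\tag{3}$$

where the maximum is over nonzero tangent vectors. The linearized iteration needs on the order of $T(\Phi)$ steps to halve the error in its slowest direction.

## 3. The main result

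### 3.1. The measure of the overlap

We measure the overlap of components $i$ and $j$ by

$$\omega_{ij}=\int\frac{2p_{\theta_i}p_{\theta_j}}{p_{\theta_i}+p_{\theta_j}}\,dx\in(0,1].$$

This is four times the measure $e_{ij}$ of [8,9], evaluated in the equally weighted mixture of the two components. With this normalization, the overlap does not decrease merely because further components are added.

### 3.2. Regular conditions and lemmas

Let $2\le\kappa\le K$, $1\le\rho\le K$ and $1/K\le\omega\le1/2$. We use four conditions.

(1) *Condition on the mixing proportions:* $\alpha_i\ge\alpha$ for all $i$.

(2) *Condition on the covariance matrices:* $\kappa^{-1}I\preceq\Sigma_i\preceq I$ for all $i$.

(3) *Condition on the mean vectors:* $\|m_i\|\le\rho$ for all $i$.

(4) *Condition on the overlap:* $\omega_{ij}\le\omega$ for all $i\ne j$.

Up to scaling, the first two are conditions of [8]. The third replaces the condition there on the distances between means, and it allows means to coincide. Let $\Omega$ be the convex set of parameters $\theta$ satisfying Conditions (2) and (3). The quantity $\nu$ of Eq. (1) satisfies

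$$1/\kappa\le\nu\le2\ell,\qquad \kappa\le K^{1/\nu},\qquad \ell/\nu\le K^{1/\nu}.\tag{4}$$

For a symmetric matrix $D$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, define

$$\operatorname{rk}(D)=\sum_k\min\{1,\kappa^2\sigma_k^2\},\qquad \Delta(\theta,\theta')=\kappa\|m-m'\|^2+\operatorname{rk}(\Sigma-\Sigma').$$

We need four lemmas, which are proved in the Appendix.

**Lemma 1.** *For parameters in $\Omega$, the following hold.*

(i) *If $p_\theta$ and $p_{\theta'}$ have overlap at most $\omega$, then $\Delta(\theta,\theta')\ge2\nu$.*

(ii) *$\|\theta-\theta'\|^2\le\Delta(\theta,\theta')\le4\Delta(\theta,\theta'')+4\Delta(\theta'',\theta')$.*

The next lemma is the combinatorial core of the argument. Let $J$ be a set of at most $2K$ indices, some of which are matched in disjoint pairs called *twins*. Two distinct indices that are not twins are *unrelated*. Each $j\in J$ carries a matrix $0\preceq B_j\preceq I$, a vector $b_j$ and a *level* $h_j\in[0,\infty]$, with $\min_jh_j=0$.

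Given a constant $A\ge1$ and an integer $M\ge0$, put

$$H=\lceil3A(M+1)\ell\rceil,\qquad\gamma=\frac1{1000(M+2)}.$$

A *test of size $R$* consists of a vector $z$ with $\|z\|\le R$, a subspace $U$ with $\dim U\le R^2$, and a set $\mathcal W$ of at most $M$ matrices with $0\preceq W\preceq\gamma I$ and $\|W\|_F\le R$. It defines the pseudometric

$$\operatorname{dist}(i,j)=\max\Big\{\sqrt{\gamma/H}\,\big\|\Pi_U\big((B_i-B_j)z+b_i-b_j\big)\big\|,\ \max_{W\in\mathcal W}\frac{|\operatorname{tr}W(B_i-B_j)|}{H}\Big\}.$$

**Lemma 2.** *Suppose that $\operatorname{rk}(B_i-B_j)\ge\nu/8$ for all unrelated $i,j$, and that $K$ is large in terms of $A$. Then there are an index $j$ with $h_j\le M$ and a test of size $R$ such that*

$$\operatorname{dist}(i,j)>400\quad\text{whenever $i$ is unrelated to $j$ and }h_i\le h_j+1.$$

*This holds with either of the following choices, where $C$ may depend on $A$:*

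(a) *$M=\lceil9\ell\rceil$ and $R\le\ell^CK^{C\kappa^2/\nu}$;*

(b) *$M=0$ and $R\le\sqrt\ell\,(1+n/\ell)K^{C/\nu}$, provided that $n\le K$.*

*In both cases $R$ can be chosen independently of the data $(B_j,b_j,h_j)$, with $32\kappa\ell^2/\nu\le R^2\le K^{20}$.*

The third lemma turns a large distance into cancellation in an integral. For an integer $H$, let $t$ be one plus the average of $H$ independent uniform variables on $[0,1]$. Let $g$ be an independent standard Gaussian vector.

**Lemma 3.** *Let $S$ be real symmetric with $\|S\|\le1/100$, let $p,w$ be real vectors, and put*

$$Z=\exp\big(\mathrm i\,t\,g^TSg/2+\sqrt t\,(p+\mathrm iw)^Tg\big).$$

*If $H$ exceeds an absolute constant, then:*

(i) *$|E(Z|t)|\le\exp(2\|p\|^2-\|w\|^2/4)$ for every $t\in[1,2]$;*

(ii) *$|EZ|\le\exp(2\|p\|^2-H)$ if $|\operatorname{tr}S|\ge100H$;*

(iii) *$E|Z-EZ|^2\ge c\,(\|p\|^2+(\operatorname{tr}S)^2)/H$ if $\|p\|\le1$ and $|\operatorname{tr}S|\le1$.*

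The last lemma is a quantitative form of linear independence. Put $\tau=K^{-70}$. A family of at most $2K$ functions $f_j$ with *locations* $\theta_j\in\Omega$ is *admissible* if unrelated indices satisfy $\Delta(\theta_i,\theta_j)\ge\nu/4$, every unmatched index has $f_j=p_{\theta_j}$, and every pair of twins $j,j'$ is of one of two kinds:

- *distinct twins:* $f_j=p_{\theta_j}$ and $f_{j'}=p_{\theta_{j'}}$, with $\|\theta_j-\theta_{j'}\|>\tau$ and $\Delta(\theta_j,\theta_{j'})<\nu/4$;
- *confluent twins:* $\theta_j=\theta_{j'}=\theta$, $f_j=p_\theta$ and $f_{j'}=(p_{\theta+dv}-p_\theta)/d$, with $\|v\|=1$, $0\le d\le\tau$ and $\theta+dv\in\Omega$. For $d=0$, this means the derivative $\partial_vp_\theta$.

**Lemma 4.** *For every admissible family and all real coefficients $c_j$,*

$$\max_j|c_j|\le e^{L}\,\Big\|\sum_jc_jf_j\Big\|_{L^1},\tag{5}$$

*where $L$ may be taken to be either of*

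$$L_1=\rho^2\ell^CK^{C\kappa^2/\nu},\qquad L_2=(\rho^2+\ell)(1+n/\ell)^4K^{C/\nu},\tag{6}$$

*the second provided that $n\le K$.*

### 3.3. The main theorem

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $K$, with $\kappa,\rho,\omega$ in the ranges of Section 3.2.*

(i) *In every dimension, a Gaussian mixture satisfying Conditions* (1)–(4) *has*

$$\log(\alpha T(\Phi))\le\rho^2(\log K)^CK^{C\kappa^2/\nu}.$$

(ii) *If also $n\le K$, then*

$$\log(\alpha T(\Phi))\le(\rho^2+\log K)\Big(1+\frac n{\log K}\Big)^4K^{C/\nu}.$$

(iii) *If $K^{-c}\le\omega\le\kappa^{-\sqrt{\log K}}$, there is a mixture with equal weights and zero means, in dimension $n\le\log K$, that satisfies Conditions* (2) *and* (4) *and has*

$$\log T(\Phi)\ge K^{c/\nu}\log K.$$

To interpret the theorem, take $\alpha=1/(2K)$ and let $T^*$ be the supremum of $T(\Phi)$ over the class under consideration.

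First fix $\kappa$, let $\rho$ be at most a fixed power of $\log K$, and allow all dimensions. Parts (i) and (iii) give

$$\log\log T^*\asymp\frac{\log K}{\log(1/\omega)}\qquad\text{for }K^{-1/\log\log K}\le\omega\le\kappa^{-\sqrt{\log K}}.\tag{7}$$

Since $T^*$ is monotone in $\omega$, it is quasi-polynomial in $K$ if and only if $\log(1/\omega)$ is at least of order $\log K/\log\log K$. In particular, the pairwise overlap can vanish faster than every power of $1/\log K$ while EM needs more than quasi-polynomially many iterations. On the other hand, part (i) gives $T^*\le\exp(K^{o(1)})$ whenever $\omega\to0$, however slowly.

Next restrict to $n\le\log K$ and $\rho^2\le\log K$, and write $\omega=K^{-a}$. Parts (ii) and (iii) give

$$K^{\kappa^{c/a}}\le T^*\le K^{\kappa^{C/a}}\qquad\text{for }\frac{\log\kappa}{\sqrt{\log K}}\le a\le c.\tag{8}$$

These constants are absolute, so Eq. (8) also describes the dependence on the condition number. For fixed $\kappa$, every polynomially small overlap gives polynomial time in this class, even though the overlaps of one component with the others may sum to nearly $K$.

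**Proof of Theorem 1.** (a) *The upper bounds.* Write a tangent vector as $(\dot\alpha_i,\dot\theta_i)_i$ with $\dot\theta_i=\|\dot\theta_i\|v_i$ and $\|v_i\|=1$. Then

$$\dot P=\sum_i\big(\dot\alpha_i\,p_{\theta_i}+\alpha_i\|\dot\theta_i\|\,\partial_{v_i}p_{\theta_i}\big).$$

By Lemma 1, these $2K$ functions form an admissible family of confluent twins. Let $a_*$ be the largest absolute value of their coefficients. The Cauchy–Schwarz inequality and Lemma 4 give

$$I_o\ge\|\dot P\|_{L^1}^2\ge e^{-2L}a_*^2.$$

Eq. (2) gives $I_c\le2K\kappa^2a_*^2/\alpha$. Hence $\alpha T\le2K\kappa^2e^{2L}$, which proves (i) and (ii) after enlarging $C$.

(b) *The components for the lower bound.* Let $q=\lceil C_1\nu\rceil$, where $C_1$ is a large constant. The hypothesis on $\omega$ gives $q^2\ge\ell$.

A $q\times q$ matrix $G$ with independent $N(0,1/(Cq))$ entries satisfies $\|G\|\le1/8$ with probability at least $1/2$. Bounding its density by the maximum shows that any Frobenius ball of radius $c_1\sqrt q$ has probability at most $e^{-2q^2}$, for a small constant $c_1$. A maximal packing therefore contains $K$ matrices with

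$$\|G_i\|\le1/8,\qquad\|G_i-G_j\|_F\ge c_1\sqrt q\quad(i\ne j).$$

Let $n=2q$, and let $p_i$ be the density of

$$\tfrac89\big(g_1,\ G_ig_1+\sqrt{2/\kappa}\,g_2\big),$$

where $g_1,g_2$ are independent standard Gaussian vectors in $R^q$. The shear defined by $G_i$ has singular values in $[8/9,9/8]$. Since $2(8/9)^4>1$, Condition (2) holds.

With $D=G_i-G_j$, conditioning on the first block gives

$$\omega_{ij}\le\int\sqrt{p_ip_j}=\det(I+\kappa D^TD/8)^{-1/2}.$$

Since $\|D\|\le1/4$, concavity of the logarithm bounds this by

$$\exp\big(-8\|D\|_F^2\log(1+\kappa/128)\big)\le\kappa^{-c_2q}.$$

Choosing $C_1\ge1/c_2$ gives Condition (4).

(c) *An almost vanishing combination.* Let $p_0$ be the standard Gaussian density, and write $\Sigma_i=I-B_i$. For the density $p$ of $N(0,I-B)$, the Hermite generating function of $p/p_0$ is $e^{-z^TBz/2}$. Thus the Hermite component of degree $2k$ is homogeneous of degree $k$ in $B$. Also,

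$$\|p/p_0\|_{L^2(p_0)}^2=\det(I-B^2)^{-1/2}.$$

Apply this identity to $B_i/(1-1/(2\kappa))$, whose norm is at most $1-1/(2\kappa)$. It follows that the part of $p_i/p_0$ above degree $2k$ has $L^2(p_0)$ norm at most $e^{-k/(2\kappa)}(2\kappa)^{n/4}$.

Put $Y=K^{1/n}$. If the constant in the hypothesis $\omega\ge K^{-c}$ is small enough, then $Y\ge\kappa^{100}$, and in particular $n\le\ell$. For $k=\lfloor nY/8\rfloor$, the polynomials of degree at most $2k$ form a space of dimension at most $(e(Y/4+1))^n<K$.

Hence there are coefficients with $\max_i|c_i|=1$ for which $\sum_ic_ip_i/p_0$ has no Hermite component of degree at most $2k$. In particular, $\sum_ic_i=0$. Using $n=\ell/\log Y$, we obtain

$$\Big\|\sum_ic_ip_i\Big\|_{L^1}\le Ke^{-k/(2\kappa)}(2\kappa)^{n/4}\le\exp\Big(2\ell-\frac{\ell Y}{20\kappa\log Y}\Big)\le e^{-\ell\sqrt Y}.\tag{9}$$

Take $\alpha_i=1/K$, $\dot\alpha_i=c_i/K$ and $\dot\theta_i=0$. Then $I_c\ge1/K$. Since $|\dot P|\le P$, we also have $I_o\le\|\dot P\|_{L^1}\le e^{-\ell\sqrt Y}/K$. Therefore $\log T\ge\ell\sqrt Y\ge\ell K^{c/\nu}$. □

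## 4. A consequence: the sample size

Lemma 4 also compares mixtures whose parameters are far apart. Say that an estimator has *accuracy* $\varepsilon$ on a class if, for every mixture in the class, with probability at least $2/3$ its output satisfies, after relabeling,

$$|\hat\alpha_i-\alpha_i|\le\varepsilon\alpha,\qquad\|p_{\hat\theta_i}-p_{\theta_i}\|_{L^1}\le\varepsilon\qquad\text{for all }i.$$

**Theorem 2.** *Consider the class given by Conditions* (1)–(4), *and let $0<\varepsilon\le1/4$.*

(i) *Accuracy $\varepsilon$ is attainable with $(n/(\alpha\varepsilon))^3e^{3L}$ samples, where $L=L_1$, or $L=L_2$ if $n\le K$.*

(ii) *Suppose that $\alpha\le1/(2K)$, $n\ge\lfloor\log K\rfloor$ and $K^{-c}\le\omega\le\kappa^{-\sqrt{\log K}}$. Then accuracy $1/4$ requires at least $\exp(K^{c/\nu}\log K)$ samples.*

**Proof.** (i) Let $P,P'$ belong to the class, with $\|P-P'\|_{L^1}\le\eta:=\alpha\varepsilon e^{-L}/\kappa$. Match a component of $P$ with a component of $P'$ when their value of $\Delta$ is less than $\nu/4$. By Lemma 1, no component has two partners.

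For a matched pair at distance $d\le\tau$, write

$$\alpha_ip_\theta-\alpha_i'p_{\theta+dv}=(\alpha_i-\alpha_i')p_\theta-\alpha_i'd\,\frac{p_{\theta+dv}-p_\theta}{d}.$$

This expands $P-P'$ in an admissible family, so every coefficient is at most $\alpha\varepsilon/\kappa$ in absolute value. An unmatched component or a distinct twin would have a coefficient of absolute value at least $\alpha$. Thus all components form confluent pairs, with $|\alpha_i-\alpha_i'|\le\varepsilon\alpha$ and $d\le\varepsilon/\kappa$. The Fisher information of $p_\theta$ in a unit direction is at most $\kappa^2$, so $\|p_{\theta+dv}-p_\theta\|_{L^1}\le\kappa d\le\varepsilon$.

Ashtiani et al. [2] proved that any mixture of $K$ Gaussians in $R^n$ can be estimated within $L^1$ distance $\eta/2$, with probability at least $2/3$, from $Kn^2\eta^{-2}\operatorname{polylog}(Kn/\eta)$ samples. We output any member of our class within $\eta/2$ of their estimate. Since we may assume $e^L\ge K^4$, the stated sample size suffices.

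(ii) Use the components and coefficients of Eq. (9), adding independent standard Gaussian coordinates if necessary. The mixtures $P_\pm$ with weights $(1\pm c_i/2)/K$ belong to the class.

One weight differs by $1/K$ between them, and different components have $L^1$ distance at least $2(1-\omega)\ge1$. So no output is accurate for both mixtures. An estimator using $N$ samples therefore requires $N\|P_+-P_-\|_{L^1}\ge2/3$, and Eq. (9) completes the proof. □

The estimator in part (i) is not claimed to be computationally efficient.

## 5. Conclusions

For Gaussian mixtures with comparable covariance eigenvalues, nondegenerate weights and bounded means, Eqs. (7) and (8) determine how the worst-case local convergence time of EM depends on the pairwise overlap in the stated ranges. The slow examples are statistically hard as well, so no other estimator avoids the corresponding cost in samples.

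Two restrictions remain. The upper bounds depend on the radius of the means. They are valid for all $\omega$ up to $1/2$, but we do not claim that they are sharp for $\omega>\kappa^{-\sqrt{\log K}}$.

## Appendix

**Proof of Lemma 1.** Let $\bar\Sigma=(\Sigma+\Sigma')/2$ and $D=\Sigma-\Sigma'$. Let $x_k$ be the eigenvalues of $\bar\Sigma^{-1/2}(D/2)\bar\Sigma^{-1/2}$, ordered by decreasing modulus. Then

$$-\log\int\sqrt{p_\theta p_{\theta'}}=\tfrac18(m-m')^T\bar\Sigma^{-1}(m-m')-\tfrac14\sum_k\log(1-x_k^2).$$

We have $|x_k|\le\kappa\sigma_k(D)/2$ and $1-x_k^2\ge1/\kappa$. Consequently $-\log(1-x_k^2)\le(\log\kappa)\min\{1,\kappa^2\sigma_k^2\}$, and the right side is at most $\frac14\Delta(\theta,\theta')\log\kappa$. By the Cauchy–Schwarz inequality, $(\int\sqrt{p_\theta p_{\theta'}})^2$ is at most the overlap. This proves (i).

The first inequality in (ii) follows from $\sigma_k\le1$. The second follows from $\sigma_{2k-1}(D+D')\le\sigma_k(D)+\sigma_k(D')$. □

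**Proof of Lemma 2.** We first describe the choice of $z$. Let $\dim U=d$, and consider at most $2K$ pairs $(D,b)$ such that each $\Pi_UD\Pi_U$ has at least $q\ge1$ eigenvalues of modulus at least $\sigma$. Put $\Lambda=400\sqrt{H/\gamma}$. For $z\sim N(0,s^2\Pi_U)$, bounding the density on a $q$-dimensional ball gives

$$\Pr\{\|\Pi_U(Dz+b)\|\le\Lambda\}\le\Big(\frac{\sqrt e\,\Lambda}{s\sigma\sqrt q}\Big)^q.$$

Choose $s$ so that this equals $1/(4K)$. Since $\|z\|\le2s\sqrt d$ with probability at least $3/4$, some $z$ satisfies $\|\Pi_U(Dz+b)\|>\Lambda$ for all the pairs and

$$\|z\|\le4\Lambda\sigma^{-1}\sqrt{d/q}\,(4K)^{1/q}.\tag{10}$$

*Case* (b). Take an index $j$ of level zero, $U=R^n$ and $\mathcal W=\emptyset$. Eigenvalues of modulus less than $\sigma=\kappa^{-1}\sqrt{\nu/(16n)}$ contribute at most $\nu/16$ to $\operatorname{rk}$. So Eq. (10) applies with $q=\lceil\nu/16\rceil$ and gives

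$$\|z\|\le C\kappa\sqrt\ell\,(n/\nu)K^{1/q}.$$

The upper bounds on $R$ follow from Eq. (4).

*Case* (a). Put $u=\nu/(8\kappa^2)$ and $\epsilon=1/256$. Unrelated indices satisfy $\|B_i-B_j\|_F^2\ge u$. Given $U$ and $\mathcal W$, say that $i$ *blocks* $j$ if it is unrelated to $j$, $h_i\le h_j+1$, and $D=B_i-B_j$ satisfies

$$\|\Pi_UD\Pi_U\|_*\le\epsilon u,\qquad|\operatorname{tr}WD|\le400H\quad\text{for all }W\in\mathcal W.$$

Put $Q=1000MH$ and $d_0=\lceil8Q^2/(\gamma^2u)\rceil$. We claim that some $j$ with $h_j\le M$ is unblocked for a subspace with $\dim U\le Md_0$ and at most $M$ matrices with $0\preceq W\preceq\gamma I$ and $\|W\|_F\le2Q/\sqrt u$.

Suppose the claim is false. We construct a random walk whose endpoint remembers more coin tosses than an element of $J$ can.

*The walk.* Start from an index $j_0$ of level zero, with $U_0=\{0\}$ and $\mathcal W_0=\emptyset$. At step $k=0,\ldots,M-1$, choose by a fixed rule an index $i_k$ that blocks $j_k$ for $(U_k,\mathcal W_k)$. Put $D_k=B_{i_k}-B_{j_k}$. There are two types of step.

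I. The $d_0$ eigenvalues of $D_k$ of largest modulus have squares summing to at least $u/2$. We add their eigenvectors to $U_k$ and leave $\mathcal W_k$ unchanged.

II. Otherwise, the remaining eigenvalues have modulus at most $\sqrt{u/(2d_0)}$, and those of one sign have squares summing to at least $u/4$. Let $E_k\succeq0$ be the absolute value of that part of $D_k$. We add $W_k=QE_k/\|E_k\|_F^2$ to $\mathcal W_k$ and leave $U_k$ unchanged. Then $\|W_k\|\le\gamma$, $\|W_k\|_F\le2Q/\sqrt u$ and $|\operatorname{tr}W_kD_k|=Q$.

We then toss a fair coin and set $j_{k+1}=j_k$ or $j_{k+1}=i_k$.

*Predictions.* Write $\Pi_k=\Pi_{U_k}$ and

$$\mathcal H_k(B)=\Pi_{k+1}B\Pi_{k+1}-\Pi_kB\Pi_k.$$

The maps $\mathcal H_k$ are mutually orthogonal projections for the Frobenius inner product.

Before each toss, let every $l\in J$ predict its outcome. At a step of type I, $l$ predicts the index $i\in\{j_k,i_k\}$ minimizing $\|\mathcal H_k(B_l-B_i)\|_F$. At a step of type II, it minimizes $|\operatorname{tr}W_k(B_l-B_i)|$. Ties are broken by a fixed rule.

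For fixed $l$, the number of errors is binomial with parameters $M$ and $1/2$. It is at most $M/4$ with probability at most $e^{-M/8}<1/(2K)$. Hence there is an outcome in which every $l$ makes more than $M/4$ errors.

*The endpoint makes few errors.* We show that $l=j_M$ always makes at most $M/4$ errors. It makes none at a step of type II, because later steps change $\operatorname{tr}W_kB$ by at most $400MH<Q/2$ in total.

For the other steps, define

$$X_k=\Pi_k(B_{j_k}-B_{j_0})\Pi_k,\quad Y_k=\mathcal H_k(B_{j_{k+1}}-B_{j_0}),\quad Z_k=\Pi_k(B_{j_{k+1}}-B_{j_k})\Pi_k.$$

Then $X_{k+1}=X_k+Z_k+Y_k$, and $Y_k$ is orthogonal to $X_k+Z_k$. Moreover, $\|Z_k\|_*\le\epsilon u$, while $X_k$ and $X_k+Z_k$ have operator norm at most one. Therefore

$$\|X_{k+1}\|_F^2\ge\|X_k\|_F^2+\|Y_k\|_F^2-2\epsilon u,$$

and summing gives $\sum_k\|Y_k\|_F^2\le\|X_M\|_F^2+2M\epsilon u$. On the other hand, with $Z=\sum_kZ_k$, the orthogonality of the $Y_k$ gives

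$$\sum_k\|Y_k\|_F^2=\|X_M-Z\|_F^2\ge\|X_M\|_F^2+\|Z\|_F^2-2M\epsilon u.$$

Thus

$$\|Z\|_F^2\le4M\epsilon u.\tag{11}$$

At a step of type I we have $\|\mathcal H_k(D_k)\|_F^2\ge u/2-\epsilon u\ge u/4$. Also,

$$\mathcal H_k(B_{j_M}-B_{j_{k+1}})=\mathcal H_k(X_M)-Y_k=\mathcal H_k(Z).$$

An error therefore requires $\|\mathcal H_k(Z)\|_F^2\ge u/16$. By Eq. (11), there are at most $64\epsilon M=M/4$ errors. This contradiction proves the claim.

*The test.* Take the unblocked index $j$. Consider any unrelated $i$ with $h_i\le h_j+1$ that is not already separated from $j$ by $\mathcal W$. Then $\|\Pi_U(B_i-B_j)\Pi_U\|_*>\epsilon u$. This matrix has norm at most one, so at least $q=\lceil\epsilon u/2\rceil$ of its eigenvalues have modulus at least $\sigma=\epsilon u/(2Md_0)$.

Since $u\ge1/(8\kappa^3)$, Eq. (10) gives a test of size at most $\ell^C\kappa^8K^{1/q}$. Here $1/q\le\min\{1,4096\kappa^2/\nu\}$, which gives both upper bounds on $R$.

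In either case, Eq. (4) allows us to increase $R$ until $R^2\ge32\kappa\ell^2/\nu$ without affecting the stated upper bounds. □

**Proof of Lemma 3.** Diagonalize $S$, with eigenvalues $s_k$, and put $v=p+\mathrm iw$. Gaussian integration gives

$$\psi(t):=E(Z|t)=\prod_k(1-\mathrm its_k)^{-1/2}\exp\frac{tv_k^2}{2(1-\mathrm its_k)}=\exp\big(\mathrm it\operatorname{tr}S/2+u(t)\big).$$

The function $u$ is analytic for complex $t$ within $1/10$ of $[1,2]$. In that region,

$$-\tfrac12\log(1-\mathrm its)-\tfrac12\mathrm its=-\tfrac14t^2s^2(1+\delta),\qquad|\delta|\le0.02,$$

has nonpositive real part. The number $t/(1-\mathrm its)$ has modulus in $[0.88,2.15]$ and argument at most $0.13$ in absolute value. With $V=\|S\|_F^2+\|p\|^2+\|w\|^2$, it follows that

$$\operatorname{Re}u(t)\le2\|p\|^2-\|w\|^2/4,\qquad|u(t)|\le2V.\tag{12}$$

This proves (i).

For $k\le H$, the $k$th distributional derivative of the density of $t$ has total variation at most $(2H)^k$. Cauchy's estimate bounds the $k$th derivative of $e^u$ on $[1,2]$ by $e^{2\|p\|^2}(10H)^k$. Integrating by parts $H$ times gives

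$$|EZ|\le e^{2\|p\|^2}\big(24H/|\operatorname{tr}S|\big)^H,$$

which proves (ii).

For real $t\in[1,2]$, we have $E(|Z|^2|t)=e^{2t\|p\|^2}$, and the product formula gives $|\psi(t)|^2\le e^{2t\|p\|^2-cV}$. Hence the conditional variance is at least $c\min\{1,V\}$. This proves (iii) if $V\ge|\operatorname{tr}S|/H$, and it always accounts for the term $\|p\|^2$.

If $V<|\operatorname{tr}S|/H$, Eq. (12) shows that $\psi(t)$ is within $C|\operatorname{tr}S|/H$ of $e^{\mathrm it\operatorname{tr}S/2}$. The latter has standard deviation at least $c|\operatorname{tr}S|/\sqrt H$, because $\operatorname{Var}t=1/(12H)$. For large $H$ this gives $\operatorname{Var}\psi(t)\ge c(\operatorname{tr}S)^2/H$, which completes (iii). □

**Proof of Lemma 4.** Let $f=\sum_jc_jf_j$ with $\max_j|c_j|=1$. We work with the Laplace transform along $\zeta R^n$, where $\zeta=e^{\mathrm i\pi/4}$:

$$\int p_\theta(x)e^{\zeta\xi^Tx}dx=\exp\big(\zeta m^T\xi+\mathrm i\,\xi^T\Sigma\xi/2\big).$$

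On this subspace, the covariance matrix affects only the phase. We use the modulus to select components with nearly equal means, and then use the phase to isolate one of them.

Let $A\ge70$ be a large absolute constant, chosen at the end. Take $M,H,\gamma,R$ from either case of Lemma 2, and put

$$\lambda=HR^2/\ell^2,\qquad X=4\lambda\rho+2(M+2)R,\qquad\eta=e^{-H/3}.$$

For large $K$ we have $R^2\ge\ell$, $H\le K$, $\gamma\ge1/K$, $X\le K^{23}$ and $\eta\le\tau\le X^{-3}$. Consequently, the exponents in all bounds $K^{\pm C}$ below are independent of $A$.

(a) *Selection of the means.* Let $j_0$ maximize $\log|c_j|+\lambda\|m_j\|^2$. Put

$$m_0=m_{j_0},\qquad z_0=2\sqrt2\,\lambda m_0,\qquad Z_0=|c_{j_0}|e^{2\lambda\|m_0\|^2}\ge1.$$

By maximality,

$$a_j:=|c_j|e^{2\lambda m_j^Tm_0}/Z_0\le e^{-\lambda\|m_j-m_0\|^2},\qquad a_{j_0}=1.\tag{13}$$

Define

$$\varphi_j(\xi)=e^{-2\lambda m_j^Tm_0-\zeta m_0^T\xi}\int f_j(x)e^{\zeta(z_0+\xi)^Tx}dx.$$

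Then

$$F(\xi):=Z_0^{-1}e^{-\zeta m_0^T\xi}\int f(x)e^{\zeta(z_0+\xi)^Tx}dx=\sum_j\pm a_j\varphi_j(\xi).$$

For $\|\theta-\theta_j\|\le\tau$, define $\varphi_{j,\theta}$ by replacing $f_j$ with $p_\theta$. Its modulus is within a factor $e$ of $\exp((m-m_0)^T\xi/\sqrt2)$. Its phase is quadratic, with Hessian $\Sigma$ and gradient $b_\theta=\Sigma z_0+(m-m_0)/\sqrt2$ at the origin.

Call $j$ *central* if $\|m_j-m_0\|\le\ell/R$. Since $R^2\ge32\kappa\ell^2/\nu$, unrelated central indices satisfy $\operatorname{rk}(\Sigma_i-\Sigma_j)\ge\nu/8$. Apply Lemma 2 to the central indices, with

$$B_j=\Sigma_j,\qquad b_j=b_{\theta_j},\qquad h_j=\frac{\log(1/a_j)}{A\ell}.$$

We obtain a test $(z,U,\mathcal W)$ and an index $j_*$ with $a_{j_*}\ge K^{-AM}$. In particular,

$$\eta\le K^{-A}a_{j_*}.\tag{14}$$

(b) *The inner product.* Form a list of matrices $W_k$ consisting of $\gamma\Pi_U$, the elements of $\mathcal W$, and, if $j_*$ has a twin, one further matrix $W_*$.

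To define $W_*$, write the two parameters of that pair as $\theta$ and $\theta+dv$, with $v=(\dot m,\dot\Sigma)$ of norm one. By Lemma 1, $d\le\sqrt\ell$. Split $\dot\Sigma=\dot\Sigma_+-\dot\Sigma_-$ into its positive and negative parts. One of $\|\dot m\|$, $\|\dot\Sigma_+\|_F$ and $\|\dot\Sigma_-\|_F$ is at least $1/2$. Accordingly, let $W_*$ be $\gamma/\ell$ times $\dot m\dot m^T$, $\dot\Sigma_+$ or $\dot\Sigma_-$.

With independent copies $(t_k,g_k)$ of the variables in Lemma 3, put

$$\xi=z+\sum_k\sqrt{t_k}\,W_k^{1/2}g_k.$$

Given the $t_k$, this vector is Gaussian with covariance $\Gamma=\sum_kt_kW_k$, and

$$\Gamma\succeq\gamma\Pi_U,\qquad\|\Gamma\|\le1/500,\qquad\|\Gamma\|_F\le X.$$

From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the law of $\xi$.

(c) *Size estimates.* The function $\log\varphi_{j,\theta}$ is affine in $\theta$. Its derivative in a unit direction is

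$$\zeta\dot m^T(z_0+\xi)+\mathrm i(z_0+\xi)^T\dot\Sigma(z_0+\xi)/2,$$

whose $L^{16}$ norm is at most $CX^2$. Writing a divided difference as an average of derivatives gives

$$\|\varphi_j\|_2\le K^C\exp\big(R\|m_j-m_0\|+\|m_j-m_0\|^2\big).$$

This is at most $K^C$ for central $j$. For other $j$, the exponent is at most $\frac12\lambda\|m_j-m_0\|^2$, so Eq. (13) gives

$$a_j\|\varphi_j\|_2\le K^Ce^{-H/2}\le K^C\eta.\tag{15}$$

In particular, $\|F\|_2\le K^C$.

A divided difference with step $d<\eta$ can be replaced by the one with step $\eta$, at a cost controlled by the second derivative. We therefore have the following approximation.

$(*)$ *Each central $\varphi_j$ is within $K^C\eta$, in $\|\cdot\|_2$, of a combination of at most two functions $\varphi_{j,\theta}$ with coefficients of modulus at most $1/\eta$.*

(d) *Separated indices are almost orthogonal.* We claim that central indices satisfy

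$$|\langle\varphi_i,\varphi_j\rangle|\le K^C\eta\qquad\text{if }\operatorname{dist}(i,j)>200.\tag{16}$$

By $(*)$, it suffices to bound $|\langle\varphi_{i,\theta},\varphi_{j,\theta'}\rangle|$ by $K^Ce^{-H}$. At $\xi=z+y$, the integrand has the form

$$\beta\exp\big((p+\mathrm iw)^Ty+\mathrm i\,y^TDy/2\big),$$

where $|\beta|\le K^C$, $\|p\|\le C\sqrt\ell$, $D=\Sigma-\Sigma'$ and $w=Dz+b_\theta-b_{\theta'}$. Moving from the locations to $\theta,\theta'$ changes $w$, and each $\operatorname{tr}WD$, by at most one. Hence either $\gamma\|\Pi_Uw\|^2\ge4H$, or $|\operatorname{tr}WD|\ge100H$ for some $W\in\mathcal W$.

In the first case, condition on all the $t_k$. Apply Lemma 3(i) with $t=1$, matrix $\Gamma^{1/2}D\Gamma^{1/2}$ and vectors $\Gamma^{1/2}p$, $\Gamma^{1/2}w$.

In the second case, condition on all summands of $\xi$ except the one belonging to $W$. This changes only the imaginary part of the linear coefficient, and it contributes a factor whose expected modulus is at most $K^C$. Apply Lemma 3(ii) with $S=W^{1/2}DW^{1/2}$. Both cases give the required bound.

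(e) *Twins are quantitatively independent.* Suppose that $j_*$ has a central twin. Call the two indices $j,j'$, with $f_j=p_\theta$ as in (b). We claim that

$$\|s\varphi_j+s'\varphi_{j'}\|_2\ge K^{-C}\max\{|s|,|s'|\}\qquad(s,s'\in\mathbb C).\tag{17}$$

Put $\chi=\varphi_{j'}/\varphi_j$. As in (c), both $\chi$ and $1/\varphi_j$ have $L^4$ norm at most $K^C$.

First let $d>0$. Then $\chi=\tilde Z$ for distinct twins and $\chi=(\tilde Z-1)/d$ for confluent twins, where $\tilde Z$ is the exponential of a quadratic function. Condition on all summands of $\xi$ except the one belonging to $W_*$. Then $\tilde Z$ is a constant times a variable $Z$ of Lemma 3, with

$$p=d\,W_*^{1/2}\dot m/\sqrt2,\qquad\operatorname{tr}S=d\operatorname{tr}W_*\dot\Sigma.$$

By Jensen's inequality, the mean square modulus of that constant is at least $K^{-C}$. Both $\|p\|$ and $|\operatorname{tr}S|$ are at most one, and one of them is at least $K^{-C}d$.

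Lemma 3(iii) now gives $\operatorname{Var}\tilde Z\ge K^{-C}d^2$. Since distinct twins have $d>\tau$, we obtain $\operatorname{Var}\chi\ge K^{-C}$ for both kinds. The case $d=0$ follows by taking a limit.

If $\max\{|s|,|s'|\}=1$, it follows that

$$E|s+s'\chi|^2=|s+s'E\chi|^2+|s'|^2\operatorname{Var}\chi\ge K^{-C}.$$

The left side is at most $\|\varphi_j(s+s'\chi)\|_2\,\|(s+s'\chi)/\varphi_j\|_2$, and the second factor is at most $K^C$. This proves Eq. (17).

(f) *Control by the $L^1$ norm.* For central $j$, Fubini's theorem gives $\langle F,\varphi_{j,\theta}\rangle=Z_0^{-1}\int fG\,dx$, where

$$G(x)=E\big[e^{\zeta(z_0+\xi)^Tx-\zeta m_0^T\xi}\,\overline{\varphi_{j,\theta}(\xi)}\big].$$

Condition on the $t_k$ and evaluate the Gaussian integral. Its determinant factor has modulus at most one. The conditional expectation is therefore bounded in modulus by

$$\exp\Big(CX^2+\frac{(z_0+z)^Tx}{\sqrt2}+\tfrac12\operatorname{Re}\big[(\zeta x+e_1)^T(I+\mathrm i\Gamma\Sigma)^{-1}\Gamma(\zeta x+e_1)\big]\Big),$$

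where $e_1$ is a complex vector with $\|e_1\|\le CX$.

We have $(I+\mathrm i\Gamma\Sigma)^{-1}\Gamma=\Gamma+\Gamma Q'\Gamma$ with $\|Q'\|\le3$. The term $\zeta^2x^T\Gamma x$ is purely imaginary. So the bound is at most

$$\exp\big(CX^2+e_2^Tx+3\|\Gamma x\|^2\big)$$

for a real vector with $\|e_2\|\le CX$. Since $\|\Gamma\|\le1/500$ and $\|\Gamma\|_F\le X$, another Gaussian integration and Jensen's inequality give

$$\int|G|^4p_{\theta'}\,dx\le e^{CX^2}\qquad\text{for every }\theta'\in\Omega.$$

The dimension does not enter this bound.

A unit score has second moment at most $\kappa^2$. Hence the Cauchy–Schwarz inequality gives $\int|f_i||G|^2\le\kappa e^{CX^2}$ for every $i$, including the divided differences. It follows that $|\int fG|\le e^{CX^2}\|f\|_{L^1}^{1/2}$. Together with $(*)$, this yields

$$|\langle F,\varphi_j\rangle|\le\eta^{-1}e^{CX^2}\|f\|_{L^1}^{1/2}+K^C\eta.\tag{18}$$

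(g) *Conclusion.* If $j_*$ has a central twin $j'$ with $\operatorname{dist}(j_*,j')\le200$, let $\psi$ be the component of $\varphi_{j_*}$ orthogonal to $\varphi_{j'}$. By Eq. (17), $\|\psi\|_2\ge K^{-C}$ and $\psi=\varphi_{j_*}-s\varphi_{j'}$ with $|s|\le K^C$. Otherwise, let $\psi=\varphi_{j_*}$. In that case $f_{j_*}$ is a density, and again $\|\psi\|_2\ge K^{-C}$.

Now expand $\langle F,\psi\rangle$ term by term.

- The index $j_*$ contributes $\pm a_{j_*}\|\psi\|_2^2$.
- A noncentral index contributes at most $K^C\eta$, by Eq. (15).
- A central twin contributes zero, or at most $K^C\eta$ by Eq. (16).
- An unrelated central index with $h_i\le h_{j_*}+1$ is at distance greater than $200$ from every index used in $\psi$. It contributes at most $K^C\eta$.
- Every remaining index has $a_i\le K^{-A}a_{j_*}$ and contributes at most $K^{C-A}a_{j_*}$.

Combining these estimates with Eqs. (14) and (18) gives

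$$\big(K^{-C}-K^{C-A}\big)a_{j_*}\le K^C\eta^{-1}e^{CX^2}\|f\|_{L^1}^{1/2}.$$

Choose $A\ge2C+1$. Then $\|f\|_{L^1}\ge\exp(-C(X^2+H))$.

In case (a) of Lemma 2, $X^2+H\le\rho^2\ell^CK^{C\kappa^2/\nu}$. In case (b), $H\le C\ell$, so

$$X^2+H\le C(\rho^2+\ell)(R^2/\ell)^2\le(\rho^2+\ell)(1+n/\ell)^4K^{C/\nu}.$$

These are the two bounds in Eq. (6). □
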